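\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CR}{\mathrm{OPT}_{\mathrm{cr}}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\BS}{\mathrm{BS}}

\begin{document}

\title{The Exact Price of Cost Recovery in Index Coding with Selfish Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In index coding with selfish clients, a server pays for each transmission, while the clients privately know their side information and their valuations of the data chunks. Truthful mechanisms that maximize the social welfare can leave almost the whole transmission cost unpaid. We determine how much welfare is lost when the expected payments must cover the expected cost. For $k\ge2$ clients with independent, finitely supported types, the worst-case ratio between the optimal welfare and the best welfare of a Bayesian truthful, individually rational, cost-recovering mechanism is exactly an explicit constant $R_k$. Here $R_2=2$, $R_3\approx3.35$, and $e^{k-1}/k\le R_k\le e^{k-1}/k+k$. The same constant governs general quasi-linear mechanism design with $k$ independent agents, which extends the recent factor-two theorem for bilateral trade to every number of parties. We then consider arbitrarily many clients and codes made of blocks that each concern at most $k$ clients. In the unicast scenario with one wanted chunk per client, verifiable side information, and valuations independent of each other and of the side information, the ratio $R_k$ is achieved in dominant strategies. In the multicast scenario with independent types and additive valuations, a Bayesian truthful mechanism achieves $O(e^k/\sqrt{k})$. Neither ratio can be reduced below $e^{k-1}/k$.
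\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless server can save transmissions by exploiting data that its clients have overheard. Suppose that client $c_1$ wants data chunk $d_1$ and has $d_2$, while client $c_2$ wants $d_2$ and has $d_1$. The single broadcast $d_1+d_2$ serves both. More generally, if $k$ clients form a cycle in which each has the chunk wanted by the next, then $k-1$ transmissions serve all of them. The index coding problem \cite{birk,baryossef} asks for the best use of such side information.

Hsu, Hou, and Sprintson \cite{hsu} studied this problem for \emph{selfish} clients, who may misreport their valuations and hide their side information. They combined codes with payments so that honest reporting is optimal and the \emph{social welfare}, the value delivered minus the transmission cost, is maximized or approximated. They closed by observing that their payments may fail to cover the cost, and they left this issue open.

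The shortfall can be total. Let each transmission cost one unit. If both clients above value their chunks at $0.9$, the Vickrey--Clarke--Groves (VCG) mechanism charges each only $0.1$. If every client on a cycle of length $k$ has valuation one, the server makes $k-1$ transmissions and collects nothing. A server without an outside subsidy cannot operate in this way.

Some welfare must be given up to remove the deficit, even if the server knows the distribution of the private information and only needs to break even on average. For two clients this is the Myerson--Satterthwaite theorem \cite{ms}. Coding, however, ties together more than two clients, and each of them would like the others to pay. We therefore ask: \emph{what fraction of the optimal welfare can a self-financing server guarantee, and how does it depend on the number of clients that are coded together?} We call the reciprocal of that fraction the \emph{price of cost recovery}.

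\subsection{Contributions}
Our main result, Theorem~\ref{thm:exact}, gives the price exactly for every number $k$ of clients with independent, finitely supported types. It is the constant $R_k$ in Eq.~\eqref{eq:R}, which is asymptotic to $e^{k-1}/k$. The guarantee allows nonlinear codes, shared demands, private side information, and arbitrary valuations of bundles. The matching networks have public side information, and their clients each need any one of several chunks. The theorem also gives the exact price of budget balance for general quasi-linear problems with $k$ independent agents (Remark~\ref{rem:general}).

Our other two results show that the size of the coded groups, rather than the size of the network, controls the loss. Theorem~\ref{thm:unicast} treats the unicast model of \cite{hsu} and keeps its dominant-strategy notion of truthfulness. Theorem~\ref{thm:multicast} treats the multicast scenario, where a client can use hidden side information to decode transmissions bought by others. Table~\ref{table:summary} lists the assumptions and the bounds.

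\begin{table}[t]
\footnotesize
\caption{The price of cost recovery (all priors have finite support)}
\label{table:summary}
\centering
\begin{tabular}{|l|>{\raggedright\arraybackslash}m{4.6cm}|>{\raggedright\arraybackslash}m{1.4cm}|>{\raggedright\arraybackslash}m{2.9cm}|>{\raggedright\arraybackslash}m{2.8cm}|}
\hline
 & \textbf{clients} & \textbf{codes} & \textbf{truthfulness} & \textbf{price}\\ \hline
Thm.~\ref{thm:exact} & $k$ clients; independent types; any valuations & any & Bayesian & exactly $R_k$\\ \hline
Thm.~\ref{thm:unicast} & any number; unicast; one chunk each; valuations independent of each other and of side information & $k$-local & dominant strategies, with verifiable side information & between $e^{k-1}/k$ and $R_k$\\ \hline
Thm.~\ref{thm:multicast} & any number; multicast; independent types; additive valuations & $k$-local & Bayesian & between $e^{k-1}/k$ and $O(e^k/\sqrt k)$\\ \hline
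\end{tabular}
\end{table}

\subsection{Related works}
The closest results concern trade between buyers and sellers, where our welfare is called the gains from trade. Deng et al.\ \cite{deng} proved that the price for one buyer and one seller is finite, and Liu et al.\ \cite{liu} showed that it equals two. Bei et al.\ \cite{bei} extended the factor two to matching markets, and Bergemann et al.\ \cite{bergemann} extended it to multidimensional two-sided markets. These works concern markets with two sides. To our knowledge, the worst-case price was not known for a joint decision among any $k\ge3$ parties.

Rob \cite{rob} and Mailath and Postlewaite \cite{mp} showed that voluntary collective decisions fail as the number of agents grows. Their results are limit theorems under assumptions on the priors. Multi-sided auctions such as those in \cite{gonen} are nearly efficient when many interchangeable trades are available. Fu et al.\ \cite{fu} studied Bayesian cost recovery for a different objective, the cost plus the value of the unserved agents.

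Our proofs use several known ideas. The dual flows come from Cai et al.\ \cite{cdw}. Evolving the types for a random time according to a dual solution, and comparing the result with the prior at the cost of one density factor per side, is the method of \cite{bergemann}. Contracting the region in which a trade is optimal is the method of \cite{bei}, where our function $K_2$ already appears. The extremal coupling is due to Wang and Wang \cite{ww}. The main new step is to identify the price with a $k$-marginal transport problem. Its optimal coupling gives the guarantee, and we convert its dual solution into a network on which no mechanism does better. We also handle networks whose clients cannot be divided into $k$ sides.

\section{System model}\label{sec:model}

\subsection{Network model}
A server holds a set $\mathbf D$ of data chunks, each an element of $GF(q)$, and broadcasts without noise to clients $c_1,\dots,c_n$. Client $c_i$ has a public want set $W_i\subseteq\mathbf D$. Its private \emph{type} $t_i$ determines its side information $H_i\subseteq\mathbf D\setminus W_i$ and its valuation, a nonnegative function on the subsets of $W_i$ that vanishes on the empty set. The type lies in a finite set $\mathbf T_i$ and has a known prior $f_i$ with full support.

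In the \emph{multiple unicast scenario}, each chunk is wanted by exactly one client. In the \emph{multiple multicast scenario}, the want sets are arbitrary. A valuation is \emph{additive} if the value of a set is the sum of the values of its chunks, and \emph{unit-demand} if it is their maximum. The clients of \cite{hsu} have $|W_i|=1$, and we call them \emph{single-chunk clients}.

\subsection{Coding schemes}
A \emph{code} $G$ is any function of the chunks. Its cost $\eta(G)$ is the length of the broadcast measured in chunks, so the broadcast takes at most $q^{\eta(G)}$ values. A client recovers a chunk if that chunk is a function of the broadcast and of its true side information. Let $v_i(t_i,G)$ be the value, to type $t_i$, of the wanted chunks that it recovers. The server chooses from a finite \emph{codebook} $\mathbf G$, which contains the empty code of cost zero.

A \emph{block} $B$ is a code that depends only on a specified set $\mathbf D(B)$ of chunks. Let $N(B)$ be the set of clients that want a chunk in $\mathbf D(B)$.

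\begin{define}
A codebook is \textbf{$k$-local} if the following conditions hold.
\begin{itemize}
\item Each code is a collection of blocks with disjoint sets $\mathbf D(B)$ and with $|N(B)|\le k$. Its cost is the sum of their costs.
\item Deleting a block gives another code in the codebook.
\item Replacing some chunks by zero, and removing them from the sets $\mathbf D(B)$, gives another code in the codebook, of no greater cost.
\end{itemize}
\end{define}

For single-chunk unicast clients, an example is the set of all codes whose blocks involve at most $k$ chunks. It contains all packings of cycles and cliques with at most $k$ vertices.

\subsection{Incentive schemes}
A \emph{mechanism} $\pi$ maps the reported types to a possibly random code $G$ and payments $p_1,\dots,p_n$. The utility of client $c_i$ is $v_i(t_i,G)-p_i$. Since this uses the true type, it includes anything decoded with hidden side information. Under honest reports, the expected social welfare and budget surplus are
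\[
\SW(\pi)=\E\Big[\sum_i v_i(t_i,G)-\eta(G)\Big],\qquad
\BS(\pi)=\E\Big[\sum_i p_i-\eta(G)\Big].
\]

\begin{define}
A mechanism is \textbf{admissible} if it has the following properties. In the first two, utilities are averaged over the other clients' honestly reported types and over the randomness of the mechanism.
\begin{itemize}
\item \emph{Bayesian truthfulness:} no type gains by reporting another type.
\item \emph{Individual rationality:} every honest type has nonnegative utility.
\item \emph{Cost recovery:} $\BS(\pi)\ge0$.
\end{itemize}
\end{define}

As in \cite{liu,bei}, payments in an admissible mechanism may have either sign. Section~\ref{sec:unicast} obtains stronger incentive properties with nonnegative payments.

\subsection{Problem formulation}
We compare
\[
\OPT=\E\max_{G\in\mathbf G}\Big[\sum_i v_i(t_i,G)-\eta(G)\Big]
\qquad\text{and}\qquad
\CR=\max_{\pi\text{ admissible}}\SW(\pi).
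\]
The first quantity is the welfare of a server that knows all the types. The price of cost recovery for a class of instances is the smallest $R$ such that $\OPT\le R\cdot\CR$ throughout the class.

\section{Characterizing the price of cost recovery}\label{sec:exact}

Fix $k\ge2$. Let $u_k$ be the unique solution in $(0,\frac1{k(k-1)}]$ of
\begin{equation}\label{eq:uk}
\ln\frac{1-(k-1)u}{u}=k(1-ku),
\end{equation}
and put $m(u)=u\,(1-(k-1)u)^{k-1}$. For $0\le\theta<1$, define
\begin{equation}\label{eq:K}
K_k(\theta)=k\int_0^{u_k}m(u)^{-\theta}\,du+(1-ku_k)\,m(u_k)^{-\theta},
\end{equation}
and let
\begin{equation}\label{eq:R}
R_k=\sup_{0\le\theta<1}\,(1-\theta)K_k(\theta).
\end{equation}
Numerically, $R_3\approx3.35$, $R_4\approx6.13$, and $R_5\approx12.3$.

The next lemma shows that $K_k(\theta)$ is the minimum of $\E e^{\theta(Z_1+\dots+Z_k)}$ over all joint distributions with exponential marginals of mean one. Part (a) gives the minimizer, and part (b) gives a dual certificate.

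\begin{lemma}\label{lem:clock}
There are random variables $Z_1,\dots,Z_k$, each exponential with mean one, such that the following hold for every $\theta\in[0,1)$.
\begin{enumerate}
\item[(a)] $\E e^{\theta\sum_iZ_i}=K_k(\theta)$.
\item[(b)] There is a nondecreasing $g:[0,\infty)\to\mathbb R$ such that $k\,\E g(Z_1)=K_k(\theta)$ and $\sum_i g(z_i)\le e^{\theta\sum_i z_i}$ for all $z_1,\dots,z_k\ge0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:size}
We have $R_2=2$. For every $k\ge2$,
\[
\max\Big\{k,\frac{e^{k-1}}k\Big\}\le R_k\le k+\frac{e^{k-1}}k .
\]
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:clock} and~\ref{lem:size}]
See Appendix~\ref{app:clock}.
\end{proof}

\begin{theorem}\label{thm:exact}
For $k\ge2$ clients with independent types, the price of cost recovery is exactly $R_k$.
\begin{enumerate}
\item[(a)] Every such network, with any codebook, satisfies $\CR\ge\OPT/R_k$.
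\item[(b)] For every $\epsilon>0$, there is a multiple unicast network with $k$ clients, independent unit-demand valuations, and public side information such that $\OPT>0$ and $\CR\le(1/R_k+\epsilon)\OPT$. This holds for every codebook containing the codes that serve one cycle of length $k$ with $k-1$ transmissions.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper} for (a) and Appendix~\ref{app:lower} for (b).
\end{proof}

The idea of (a) is as follows. By duality, $(1-\theta)\CR$ is the optimal welfare for certain virtual valuations, where $\theta$ measures how tight the budget is. A true valuation is the average of the virtual valuation after the type has followed a Markov chain for an exponential time. Running the chain for time $z$ inflates the prior by at most $e^{\theta z}$. Welfare is a sum over the clients, so we may correlate their times in any way, and the cheapest correlation costs $K_k(\theta)$.

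For (b), we create one cycle for each type profile in a large box. The virtual valuations of that cycle are translates of the certificate $g$. The inequality in Lemma~\ref{lem:clock}(b) then limits the virtual welfare of all cycles at once, while the equality makes each cycle valuable at its own profile.

\begin{remark}\label{rem:general}
The proof of (a) uses no property of codes. It applies to any finite set of outcomes with arbitrary costs and quasi-linear private valuations, provided that one outcome has zero cost and zero value. Thus $R_k$ is also the exact worst-case ratio of first-best to second-best surplus over all such problems with $k$ agents and independent finite types. For independent types, payments can moreover be rearranged to equal the cost at every profile while preserving admissibility and welfare \cite{bn}.
\end{remark}

\section{Mechanism design for the multiple unicast scenario}\label{sec:unicast}

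This section considers any number of single-chunk unicast clients and a $k$-local codebook. The valuation of client $c_i$ is now a number $v_i$. We assume that $v_1,\dots,v_n$ are independent of one another and of $\mathbf H=(H_1,\dots,H_n)$. The sets $H_i$ may be arbitrarily correlated with each other. As in \cite{hsu}, side information is \emph{verifiable}: a client may report any $\hat v_i\ge0$ and any $\hat H_i\subseteq H_i$, but it cannot claim a chunk that it lacks.

We replace valuations by scores that mix welfare with revenue, using Myerson's ironing \cite{myerson}. For $x\in(0,1]$, let $a_i(x)=\max\{a:\Pr[v_i\ge a]\ge x\}$. Given $\theta\in(0,1)$, put
\begin{equation}\label{eq:J}
A_i(x)=\int_0^xa_i(y)\,dy,\qquad J_i(x)=(1-\theta)A_i(x)+\theta x\,a_i(x),\qquad J_i(0)=0.
\end{equation}
Call $0$ and the numbers $\Pr[v_i\ge a]$, for $a$ in the support, the \emph{breakpoints}. Let $\bar J_i$ be the least concave function on $[0,1]$ that is at least $J_i$ at the breakpoints, and let $\sigma_i$ be its left derivative. Between consecutive breakpoints, both $a_i$ and $\sigma_i$ are constant. The \emph{score} of the support point $a_i(x)$ is $\sigma_i(x)$. Other reports are rounded down to the support, and reports below the support have score $-\infty$. Scores are nondecreasing in the report.

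A code \emph{serves} the clients whose chunks lie in its sets $\mathbf D(B)$. It is \emph{exact} for $\hat{\mathbf H}$ if each served client recovers its chunk with its reported side information. The mechanism $\pi_\theta$ consists of the following two schemes.

\textbf{Coding scheme:} Among the codes that are exact for $\hat{\mathbf H}$, choose one that maximizes the total score of the served clients minus the cost. Break ties by a fixed order on $\mathbf G$.

\textbf{Payment scheme:} A served client pays the smallest support point at which it would still be served, with $\hat{\mathbf H}$ and the other valuations held fixed. All other clients pay zero.

\begin{theorem}\label{thm:unicast}
Let $k\ge2$. Under the assumptions of this section, the following hold.
\begin{enumerate}
\item[(a)] In each $\pi_\theta$, reporting $(v_i,H_i)$ is a dominant strategy. An honest client pays an amount in $[0,v_i]$ if it recovers its chunk, and zero otherwise.
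\item[(b)] Some lottery over at most two mechanisms $\pi_\theta$, drawn independently of the reports, has $\BS\ge0$ and $\SW\ge\OPT/R_k$.
\item[(c)] For every $\epsilon>0$, there are independent valuations on a single public cycle of length $k$ such that $\OPT>0$ and $\CR\le(ke^{1-k}+\epsilon)\OPT$, for every codebook containing the cycle code.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unicast}.
\end{proof}

By Lemma~\ref{lem:size}, the ratios $R_k$ in (b) and $e^{k-1}/k$ in (c) differ by a factor of at most $1+k^2e^{1-k}$. Thus a single cycle is asymptotically the worst network, even though the bound in (c) permits all Bayesian truthful mechanisms.

\begin{remark}
Suppose that $\mathbf G$ consists of all disjoint collections from an explicit list of blocks. In the spirit of the greedy scheme in \cite{hsu}, repeatedly select the exact block of largest positive net score that is disjoint from the earlier ones. Each selected block displaces at most $k$ optimal blocks, none of larger net score, so this obtains at least $1/k$ of the maximum. Service is still monotone in both parts of a report, and it depends on valuations only through scores. The proof of Theorem~\ref{thm:unicast} therefore gives (a) and (b) with $kR_k$ in place of $R_k$. This mechanism runs in polynomial time once the scores and the lottery have been computed from the prior. We do not bound the complexity of finding the lottery.
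\end{remark}

\section{Mechanism design for the multiple multicast scenario}\label{sec:multicast}

In the previous section, the server could exclude a client by leaving its chunk out of the code. This fails when several clients want the same chunk. We therefore return to admissible mechanisms and independent types. A client's valuation may now be correlated with its own side information, and no verification is needed.

\begin{theorem}\label{thm:multicast}
There is an absolute constant $C$ with the following property. For $k\ge2$, every multiple multicast network with independent types, additive valuations, and a $k$-local codebook satisfies
\[
\OPT\le C\,\frac{e^k}{\sqrt k}\;\CR,
\]
regardless of the number of clients.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:multicast}.
\end{proof}

The theorem includes single-chunk clients, and Theorem~\ref{thm:unicast}(c) shows that it is tight up to a factor $O(\sqrt k)$. The difficulty is that the candidate blocks overlap, so we cannot give every block the coupling of Lemma~\ref{lem:clock}. Instead, we draw one short time and one long time for the whole network and let each client choose between them independently. We retain only the blocks that have the right number of long times.

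\section{Concluding remarks}\label{sec:conclusion}

For independent types, making $k$ clients finance their own transmissions costs exactly a factor $R_k$ in the worst case. Under the assumptions of Sections~\ref{sec:unicast} and~\ref{sec:multicast}, the loss in a large network has the same exponential rate in the block size. We end with one extension and the remaining gaps.
\begin{itemize}
\item Suppose that an expected deficit of $\beta\cdot\OPT$ is allowed. This adds $\theta\beta\,\OPT/(1-\theta)$ to the dual value in Appendix~\ref{app:upper} and to the welfare bound in Appendix~\ref{app:lower}. The exact guaranteed fraction for $k$ clients becomes $\inf_{0\le\theta<1}(K_k(\theta)^{-1}+\theta\beta)/(1-\theta)$. For $k=2$, this is the formula in \cite{bei}.
\item The networks that approach $R_k$ use unit-demand bundles. For single-chunk unicast clients and $k\ge3$, we determine the price only up to an additive $k$.
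\item We do not know whether the extra factor $\sqrt k$ in Theorem~\ref{thm:multicast} is necessary.
\item The mechanisms in Theorems~\ref{thm:exact} and~\ref{thm:multicast} solve a linear program over all type profiles and codes. We do not claim that they are computationally efficient.
\end{itemize}

\appendices

\section{Proof of Lemmas~\ref{lem:clock} and~\ref{lem:size}}\label{app:clock}

We use the following result of Wang and Wang \cite{ww}. \emph{If a distribution on a bounded interval $[a,b]$ has a nonincreasing density and mean $\mu\ge a+(b-a)/k$, then there are $k$ random variables with that distribution whose sum is $k\mu$ almost surely.}

First, $u_k$ is well defined. The left side of Eq.~\eqref{eq:uk} minus its right side tends to $+\infty$ at zero, vanishes at $1/k$, and has derivative $k^2-1/(u(1-(k-1)u))$. It strictly decreases up to $1/(k(k-1))$ and then increases up to $1/k$. Hence it has exactly one root in the stated interval. In particular, $u_2=1/2$.

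For $0<u\le u_k$, put
\[
a(u)=-\ln(1-(k-1)u),\qquad b(u)=-\ln u,\qquad s(u)=b(u)+(k-1)a(u)=-\ln m(u).
\]
Then $a(u)\le b(u)$, the function $a$ is increasing, and $b$ and $s$ are strictly decreasing. Write $a_*,b_*,s_*$ for their values at $u_k$.

\subsection{Proof of Lemma~\ref{lem:clock}(a)}
We generate $(Z_1,\dots,Z_k)$ in one of two ways.
\begin{enumerate}
\item With probability $ku_k$, draw $U$ uniformly from $(0,u_k)$. Set one uniformly chosen coordinate to $b(U)$ and all others to $a(U)$.
\item With probability $1-ku_k$, which is zero for $k=2$, give each coordinate the exponential distribution conditioned on $[a_*,b_*]$. By Eq.~\eqref{eq:uk}, $b_*-a_*=k(1-ku_k)$, so this distribution has mean
\[
1+a_*-\frac{(b_*-a_*)u_k}{1-ku_k}=a_*+\frac{b_*-a_*}k=\frac{s_*}k .
\]
By the cited result, we can couple the coordinates to have sum $s_*$.
\end{enumerate}
The variable $e^{-Z_i}$ has density one on $(0,u_k)$ and on $(1-(k-1)u_k,1)$ from the first case, and on the interval between them from the second. Hence $Z_i$ is exponential with mean one. The sum $S=\sum_iZ_i$ equals $s(U)$ in the first case and $s_*$ in the second. This gives $\E e^{\theta S}=K_k(\theta)$.

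\subsection{Proof of Lemma~\ref{lem:clock}(b)}
Write $x^+=\max\{x,0\}$. For $w,z\ge0$, define
\[
\ell_w(z)=\begin{cases}
z-w/k&\text{if }w\le s_*,\\
(z-b(u))^+-(a(u)-z)^+&\text{if }w=s(u)\text{ with }u<u_k.
\end{cases}
\]
We claim that
\begin{equation}\label{eq:hinge}
\sum_i\ell_w(z_i)\le\Big(\sum_iz_i-w\Big)^+,
\end{equation}
with equality at $(Z_1,\dots,Z_k)$. For $w\le s_*$, the inequality is immediate, and equality follows from $S\ge s_*$.

Now let $w=s(u)$. If no $z_i$ exceeds $b(u)$, the left side is nonpositive. Otherwise, say $z_1>b(u)$. Then $\ell_w(z_1)=z_1-b(u)$ and $\ell_w(z_i)\le z_i-a(u)$ for $i>1$, which proves the inequality. In the first case of the coupling with $U<u$, both sides equal $s(U)-s(u)$. In every other case, all $Z_i$ lie in $[a(u),b(u)]$ and $S\le w$, so both sides vanish. This proves the claim.

Set
\[
g(z)=\frac1k+\theta z+\theta^2\int_0^\infty e^{\theta w}\ell_w(z)\,dw .
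\]
The integral converges. Indeed, as $w=s(u)\to\infty$, the term $(z-b(u))^+$ is eventually zero and $a(u)=O(e^{-w})$. Each $\ell_w$ is nondecreasing, and hence so is $g$. For $x\ge0$, Taylor's formula reads
\[
e^{\theta x}=1+\theta x+\theta^2\int_0^\infty e^{\theta w}(x-w)^+\,dw .
\]
Integrating Eq.~\eqref{eq:hinge} therefore gives $\sum_ig(z_i)\le e^{\theta\sum_iz_i}$, with equality at $(Z_1,\dots,Z_k)$. Since $g\ge g(0)$, we may take expectations to obtain $k\,\E g(Z_1)=K_k(\theta)$.

\subsection{Proof of Lemma~\ref{lem:size}}
The maximum of $(1-\theta)e^{\theta k}$ is $e^{k-1}/k$, attained at $\theta=1-1/k$. Jensen's inequality gives $K_k(\theta)\ge e^{\theta k}$, so $R_k\ge e^{k-1}/k$. Also, $m(u)\le u$ gives $(1-\theta)K_k(\theta)\ge ku_k^{1-\theta}$. Letting $\theta\to1$ shows that $R_k\ge k$.

Put $y=1-\theta$. For $k=2$, Eq.~\eqref{eq:K} is a beta integral, and
\[
yK_2(\theta)=\frac{2\,\Gamma(1+y)^2}{\Gamma(1+2y)}\le2
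\]
by the log-convexity of $\Gamma$. Thus $R_2=2$.

Let $k\ge3$. Since $s_*\le\E S=k$, the second term of Eq.~\eqref{eq:K} contributes at most $e^{k-1}/k$ to $yK_k(\theta)$. On $[0,u_k]$, the function $(1-(k-1)u)^{-(k-1)}$ is convex, increases from one, and is at most $(1-1/k)^{-(k-1)}<e$. Hence it and its $\theta$-th power are at most $1+(e-1)u/u_k$. It follows that
\[
y\int_0^{u_k}m(u)^{-\theta}du\le u_k^y\Big(1+\frac{(e-1)y}{1+y}\Big)\le\big(u_ke^{e-1}\big)^y\le1,
\]
because $u_k\le1/6$ and $e^{e-1}<6$. The first term of Eq.~\eqref{eq:K} thus contributes at most $k$.

\section{Proof of Theorem~\ref{thm:exact}(a)}\label{app:upper}

A \emph{generator} is a square matrix $Q$ with nonnegative off-diagonal entries and zero row sums. For $z\ge0$, the matrix $e^{zQ}$ is stochastic. We view $f_i$ as a row vector and $v_i(\cdot,G)$ as a column vector. The next lemma follows the approach of \cite{cdw,bergemann} and holds for any number of clients.

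\begin{lemma}\label{lem:dual}
Suppose that the types are independent. There are $\theta\in[0,1)$ and generators $Q_i$ on $\mathbf T_i$ such that, with
\[
\psi_i(\cdot,G)=(I-Q_i)\,v_i(\cdot,G),\qquad
\Phi(t_1,\dots,t_n)=\max_{G\in\mathbf G}\Big[\sum_i\psi_i(t_i,G)-\eta(G)\Big],
\]
we have $\Phi\ge0$ and
\begin{align}
\E\,\Phi(t_1,\dots,t_n)&=(1-\theta)\,\CR,\label{eq:value}\\
f_i\,e^{zQ_i}&\le e^{\theta z}f_i\quad\text{entrywise, for all }z\ge0,\label{eq:growth}\\
v_i(\cdot,G)&=\int_0^\infty e^{-z}e^{zQ_i}\psi_i(\cdot,G)\,dz.\label{eq:invert}
\end{align}
\end{lemma}

\begin{proof}
Let $V_i(t,t')$ be the expected value obtained by type $t$ of client $c_i$ when it reports $t'$, and let $p_i(t')$ be the expected payment for that report. The quantity $\CR$ is the value of a finite linear program. Its variables are the free numbers $p_i(t)$ and a distribution on $\mathbf G$ for each profile. Its constraints are
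\[
V_i(t,t)-p_i(t)\ge V_i(t,t')-p_i(t')\quad(t'\ne t),\qquad V_i(t,t)-p_i(t)\ge0,\qquad\BS\ge0 .
\]
The program is feasible and bounded. Let $\lambda_i(t,t')$, $\tau_i(t)$, and $\alpha$ be optimal nonnegative multipliers for these constraints. By strong duality, $\CR$ is the maximum of the Lagrangian. The coefficient of each free variable must vanish, so
\begin{equation}\label{eq:flow}
\tau_i(t)+\sum_{t'\ne t}\lambda_i(t,t')=\alpha f_i(t)+\sum_{t'\ne t}\lambda_i(t',t).
\end{equation}
Using this identity, the Lagrangian becomes
\[
\sum_i\sum_t\Big[(1+\alpha)f_i(t)V_i(t,t)-\sum_{t'\ne t}\lambda_i(t',t)\big(V_i(t',t)-V_i(t,t)\big)\Big]-(1+\alpha)\E\,\eta(G).
\]
Set $\theta=\alpha/(1+\alpha)$, and let $Q_i$ be the generator with
\[
Q_i(t,t')=\frac{\lambda_i(t',t)}{(1+\alpha)f_i(t)}\qquad(t'\ne t).
\]
By independence, the Lagrangian equals $(1+\alpha)\E[\sum_i\psi_i(t_i,G)-\eta(G)]$. Maximizing separately at each profile gives Eq.~\eqref{eq:value}. The empty code gives $\Phi\ge0$.

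By Eq.~\eqref{eq:flow},
\[
(f_iQ_i)(t)=\frac{\alpha f_i(t)-\tau_i(t)}{1+\alpha}\le\theta f_i(t).
\]
Thus the derivative of $e^{-\theta z}f_ie^{zQ_i}$, which is $e^{-\theta z}(f_iQ_i-\theta f_i)e^{zQ_i}$, is entrywise nonpositive. This proves Eq.~\eqref{eq:growth}. Finally, Eq.~\eqref{eq:invert} follows from $\int_0^\infty e^{-z}e^{zQ_i}(I-Q_i)\,dz=I$.
\end{proof}

Now let $n=k$. Draw a type profile $X$ from the prior, and let $G^*(X)$ be a welfare-maximizing code. Independently, draw $Z=(Z_1,\dots,Z_k)$ from Lemma~\ref{lem:clock}. Given $X$ and $Z$, draw the types $Y_i$ independently, with $Y_i$ distributed as row $X_i$ of $e^{Z_iQ_i}$. Then
\begin{align*}
\OPT&\overset{(a)}=\E\Big[\sum_i\psi_i(Y_i,G^*(X))-\eta(G^*(X))\Big]\le\E\,\Phi(Y)\\
&\overset{(b)}\le\E e^{\theta\sum_iZ_i}\cdot\E\,\Phi(X)
\overset{(c)}=(1-\theta)K_k(\theta)\,\CR\le R_k\,\CR .
\end{align*}
Step (a) uses Eq.~\eqref{eq:invert} and the exponential marginal of each $Z_i$. For (b), conditional on $Z$, the $Y_i$ are independent with laws $f_ie^{Z_iQ_i}$, so Eq.~\eqref{eq:growth} and $\Phi\ge0$ apply. Step (c) uses Lemma~\ref{lem:clock}(a) and Eq.~\eqref{eq:value}.

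\section{Proof of Theorem~\ref{thm:exact}(b)}\label{app:lower}

We first embed a choice among finitely many alternatives into an index coding network. Fix $\theta\in(0,1)$, a number $h>0$, and an integer $M\ge1$. Put $r=h/(1+h)$. Let $X_1,\dots,X_k$ be independent on $\{0,\dots,M\}$, with $\Pr[X_i\ge x]=r^x$. For a function $y$ on this set, define
\[
\tilde y(x)=y(x)-\theta h\,\big(y(x+1)-y(x)\big)\quad(x<M),\qquad\tilde y(M)=y(M).
\]

\begin{lemma}\label{lem:embed}
Let $\mathbf O$ be a finite nonempty set, and let $y_{i,o}$ be real functions on $\{0,\dots,M\}$ for $1\le i\le k$ and $o\in\mathbf O$. Put
\[
F=\E\max_o\Big(\sum_iy_{i,o}(X_i)\Big)^+,\qquad
\tilde F=\E\max_o\Big(\sum_i\tilde y_{i,o}(X_i)\Big)^+ .
\]
If $F>0$, there is a multiple unicast network with $k$ unit-demand clients of types $X_i$, public side information, and $|W_i|=|\mathbf O|$, such that
\[
\OPT>0\qquad\text{and}\qquad\frac{\CR}{\OPT}\le\frac{\tilde F}{(1-\theta)F}
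\]
for every codebook containing the cycle codes.
\end{lemma}

\begin{proof}
Create a chunk $d_{i,o}$ for each $i$ and $o$. Client $c_i$ wants all chunks $d_{i,o}$ and has all chunks $d_{i+1,o}$, with the first index taken modulo $k$. Its type $x$ has the unit-demand valuation in which $d_{i,o}$ is worth $1-1/k+\delta\,y_{i,o}(x)$. Here $\delta>0$ is sufficiently small.

The cycle code for $o$ sends $d_{i,o}-d_{i+1,o}$ for $1\le i<k$. It costs $k-1$ and delivers $d_{i,o}$ to every $c_i$. Its welfare is $\delta\sum_iy_{i,o}(X_i)$, so $\OPT\ge\delta F$.

Consider an admissible mechanism, and let $U_i(x)$ be the expected utility of type $x$. Since type $x+1$ does not gain by reporting $x$,
\[
U_i(x+1)\ge U_i(x)+\E\big[v_i(x+1,G)-v_i(x,G)\mid X_i=x\big].
\]
Moreover, $U_i(0)\ge0$, and $\Pr[X_i>x]=h\Pr[X_i=x]$ for $x<M$. Summing these inequalities gives
\[
\theta\,\E U_i(X_i)\ge\E\big[v_i(X_i,G)-\tilde v_i(X_i,G)\big],
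\]
where the tilde acts on the type with $G$ fixed. Cost recovery implies $\sum_i\E U_i(X_i)=\SW-\BS\le\SW$. Therefore
\begin{equation}\label{eq:virtualbound}
(1-\theta)\,\SW\le\E\Big[\sum_i\tilde v_i(X_i,G)-\eta(G)\Big].
\end{equation}

We bound the bracket for an arbitrary code. If a set of recovered chunks contains no complete cycle $\{d_{1,o},\dots,d_{k,o}\}$, then $\eta(G)$ is at least its size. Indeed, after all other chunks are fixed, the broadcast determines these chunks one after another. This is the acyclic bound of \cite{baryossef}. Let $j$ be the number of clients that recover a wanted chunk. There are three cases.
\begin{enumerate}
\item \emph{$j=0$:} The bracket is nonpositive.
\item \emph{The recovered chunks form exactly one cycle $o$:} Then $\eta(G)\ge k-1$, and the bracket is at most $\delta\sum_i\tilde y_{i,o}(X_i)$.
\item \emph{All other codes:} We can select one recovered chunk for each of the $j$ clients without forming a complete cycle. Hence $\eta(G)\ge j$. The bracket is at most $j\big(-1/k+\delta(1+2h)\max_{i,o,x}|y_{i,o}(x)|\big)$, which is negative for small $\delta$.
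\end{enumerate}
The right side of Eq.~\eqref{eq:virtualbound} is thus at most $\delta\tilde F$.
\end{proof}

We now choose the functions. Let $g$ be given by Lemma~\ref{lem:clock}(b), and put $\gamma=\ln(1+1/(\theta h))$. Bernoulli's inequality gives
\begin{equation}\label{eq:bernoulli}
e^{\theta\gamma}\le1+1/h=1/r.
\end{equation}
Fix an integer $L$ with $1\le L\le M$. For integers $j$, set
\[
\hat g(j)=\begin{cases}g(\gamma\min\{j,L\})&\text{if }j\ge0,\\-(k-1)\,g(\gamma L)^+&\text{if }j<0.\end{cases}
\]
Then
\begin{equation}\label{eq:discrete}
\sum_i\hat g(j_i)\le r^{-\sum_ij_i}\qquad\text{for all integers }j_1,\dots,j_k.
\end{equation}
If some $j_i$ is negative, the left side is nonpositive. Otherwise, the inequality follows from Lemma~\ref{lem:clock}(b) and Eq.~\eqref{eq:bernoulli}.

Let $\mathbf O=\{0,\dots,M-L\}^k$, and write $|o|=\sum_io_i$. Let $\Delta=\lfloor Z_1/\gamma\rfloor$, where $Z_1$ is exponential with mean one. Then $\Pr[\Delta\ge j]=\rho^j$ with $\rho=\theta h/(1+\theta h)$. Define
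\[
y_{i,o}(x)=r^{-|o|}\,\E\,\hat g\big(\min\{x+\Delta,M\}-o_i\big).
\]
For $x<M$, memorylessness gives
\[
y_{i,o}(x)=(1-\rho)\,r^{-|o|}\hat g(x-o_i)+\rho\,y_{i,o}(x+1).
\]
Rearranging, we obtain $\tilde y_{i,o}(x)=r^{-|o|}\hat g(x-o_i)$, and this also holds at $x=M$. By Eq.~\eqref{eq:discrete}, $\sum_i\tilde y_{i,o}(x_i)\le r^{-\sum_ix_i}$ for every $o$. Hence
\[
\tilde F\le\E\,r^{-\sum_iX_i}=\big(M(1-r)+1\big)^k .
\]

On the other hand, each $o\in\mathbf O$ occurs as the type profile with probability $(1-r)^kr^{|o|}$. At that profile,
\[
\sum_iy_{i,o}(o_i)=r^{-|o|}\kappa,\qquad\text{where }\kappa=k\,\E\,g(\gamma\min\{\Delta,L\}).
\]
Therefore $F\ge(M-L+1)^k(1-r)^k\kappa$, and $\liminf_{M\to\infty}F/\tilde F\ge\kappa$.

Finally, let $L\to\infty$ and then $h\to\infty$, so that $\gamma\to0$. The monotone function $g$ is continuous almost everywhere, and $g(0)\le g(\gamma\min\{\Delta,L\})\le g(Z_1)$. Dominated convergence gives $\kappa\to K_k(\theta)$. By Lemma~\ref{lem:embed}, we can thus make $\CR/\OPT$ smaller than any number above $1/((1-\theta)K_k(\theta))$. Choosing $\theta$ to approach the supremum in Eq.~\eqref{eq:R} completes the proof.

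\section{Proof of Theorem~\ref{thm:unicast}}\label{app:unicast}

\subsection{Truthfulness}
Fix the other clients' reports. The exactness and net score of a code that does not serve $c_i$ are independent of $c_i$'s report. Raising $\hat v_i$ weakly raises the net scores of the codes that serve $c_i$, and enlarging $\hat H_i$ can only make more of them exact. Hence $c_i$ is served if and only if $\hat v_i\ge\bar v(\hat H_i)$, for a possibly infinite threshold that satisfies $\bar v(H_i)\le\bar v(\hat H_i)$.

A served client recovers its chunk, because $\hat H_i\subseteq H_i$, and it pays $\bar v(\hat H_i)$. An unserved client cannot recover its chunk, because the broadcast does not depend on it. Every report therefore gives utility at most $(v_i-\bar v(H_i))^+$, and the honest report attains this value. This proves (a).

\subsection{Welfare and cost recovery}
Write $v_i=a_i(x_i)$, where the $x_i$ are independent and uniform on $(0,1]$. Let $\Phi_\theta$ be the expected maximum net score in the coding scheme of $\pi_\theta$. The proof has three steps.

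\emph{1) We have $(1-\theta)\SW(\pi_\theta)+\theta\BS(\pi_\theta)=\Phi_\theta$.}
Condition on $\mathbf H$ and on the other valuations. Client $c_i$ is served exactly when $x_i\le x$, for some breakpoint $x$, and it then pays $a_i(x)$. Thus $(1-\theta)$ times its expected value plus $\theta$ times its expected payment is $J_i(x)$. Service depends on $x_i$ only through $\sigma_i(x_i)$, so $x$ is $0$, $1$, or a point where $\sigma_i$ strictly drops. At each such point, $J_i(x)=\bar J_i(x)=\int_0^x\sigma_i$. Summing over the clients and subtracting the cost proves the identity.

\emph{2) We have $\OPT\le K_k(\theta)\Phi_\theta$.}
The function $J_i$ is left-continuous, is affine between breakpoints, and jumps only downward. Hence $J_i\le\bar J_i$ everywhere. For an exponential variable $Z$ of mean one and any $x\in[0,1]$,
\begin{equation}\label{eq:prefix}
\E\int_0^x\sigma_i(ye^{-\theta Z})\,dy
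=\E\big[e^{\theta Z}\bar J_i(xe^{-\theta Z})\big]
\ge\int_0^\infty e^{-(1-\theta)z}J_i(xe^{-\theta z})\,dz=A_i(x).
\end{equation}
The last equality holds because, by Eq.~\eqref{eq:J}, the integrand is almost everywhere the derivative of $-e^{-(1-\theta)z}A_i(xe^{-\theta z})$.

Condition on $\mathbf H$. In any code, we may replace by zero all chunks that their clients fail to recover. The remaining clients still decode, and the cost does not increase. So some optimal code is exact. Let $G^*$ be the first optimal exact code in the fixed order. Raising the valuation of a client served by $G^*$ leaves $G^*$ unchanged, since no other code gains more than $G^*$ does.

Fix a block $B$ and the variables $x_j$ of the clients outside $N(B)$. Let $\Omega$ be the set of vectors $(x_i)_{i\in N(B)}$ for which $B\in G^*$. By the preceding observation, $\Omega$ is closed under decreasing coordinates. Give the clients in $N(B)$ distinct variables $Z_i$ from Lemma~\ref{lem:clock}. Then
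\begin{align*}
\int_\Omega\Big(\sum_{i\in N(B)}a_i(x_i)-\eta(B)\Big)dx
&\overset{(a)}\le\E\int_\Omega\Big(\sum_{i\in N(B)}\sigma_i(x_ie^{-\theta Z_i})-\eta(B)\Big)^+dx\\
&\overset{(b)}\le K_k(\theta)\int_\Omega\Big(\sum_{i\in N(B)}\sigma_i(y_i)-\eta(B)\Big)^+dy .
\end{align*}
For (a), apply Eq.~\eqref{eq:prefix} to each one-dimensional section of $\Omega$, and then take the positive part. For (b), substitute $y_i=x_ie^{-\theta Z_i}$. The image of $\Omega$ lies in $\Omega$, and the Jacobian factor $\exp(\theta\sum_{i\in N(B)}Z_i)$ has mean at most $K_k(\theta)$.

Average over the fixed variables and sum over $B$. The left side becomes $\OPT$. The right side becomes $K_k(\theta)$ times the expected net score of the blocks of $G^*$ whose net score is positive. These blocks form an exact code in $\mathbf G$, so that expectation is at most $\Phi_\theta$.

\emph{3) A lottery recovers the cost.}
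There are finitely many coding rules on the support of the prior, and each determines its threshold payments. Hence the points $(\SW(\pi_\theta),\BS(\pi_\theta))$, for $\theta\in(0,1)$, form a finite set $\mathbf P$. Suppose that its convex hull misses the quadrant $\{(w,b):w\ge\OPT/R_k,\ b\ge0\}$. Strict separation gives $\theta\in[0,1]$ such that
\[
(1-\theta)w+\theta b<(1-\theta)\OPT/R_k\qquad\text{for all }(w,b)\in\mathbf P .
\]
Since $\mathbf P$ is finite, we may perturb $\theta$ into $(0,1)$. But by the first two steps, the point of $\pi_\theta$ has left side at least $\OPT/K_k(\theta)\ge(1-\theta)\OPT/R_k$, a contradiction.

Thus the hull meets the quadrant. Starting from a common point and increasing $w$, we reach the boundary of the hull without leaving the quadrant. That boundary point is a mixture of at most two points of $\mathbf P$. This proves (b).

\subsection{A single cycle}
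Apply Lemma~\ref{lem:embed} with one alternative, $\theta=1-1/k$, and $y_i(x)=x-D/k$, where $D$ and $h$ are positive integers. The network is one cycle of single-chunk clients. For $x<M$, we have $\tilde y_i(x)=y_i(x)-\theta h$. Put $l=(k-1)h$. As $M\to\infty$, dominated convergence gives
\[
F\to\E(\Sigma-D)^+,\qquad\tilde F\to\E(\Sigma-D-l)^+,
\]
where $\Pr[\Sigma=j]=\binom{j+k-1}{k-1}(1-r)^kr^j$. For $j\ge D$,
\[
\frac{\Pr[\Sigma=j+l]}{\Pr[\Sigma=j]}\le r^l\Big(1+\frac lD\Big)^{k-1}.
\]
The limiting bound in Lemma~\ref{lem:embed} is therefore at most $k\,(1+1/h)^{-(k-1)h}(1+l/D)^{k-1}$. Letting $D\to\infty$ and then $h\to\infty$ gives $ke^{1-k}$. This proves (c).

\section{Proof of Theorem~\ref{thm:multicast}}\label{app:multicast}

Take $\theta$, $Q_i$, $\psi_i$, and $\Phi$ from Lemma~\ref{lem:dual}. The blocks of a code use disjoint chunks, so a client recovers a chunk if and only if it recovers it from the block containing it. By additivity, $v_i(t_i,G)=\sum_{B\in G}v_i(t_i,B)$, and the same holds for $\psi_i$. Both $v_i(\cdot,B)$ and $\psi_i(\cdot,B)$ vanish for clients outside $N(B)$. We pad every $N(B)$ to size exactly $k$ with dummy clients that have one type, zero valuation, and $Q_i=0$.

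\subsection{Two shared times}
We use the decomposition into two-point distributions that is familiar from Skorokhod embedding. Draw $(a,b)$ with density $(b-a)e^{1-a-b}$ on $0<a<1<b$. Put $\xi=b-a$ and $p=(1-a)/\xi$. Since
\[
\int_0^1(1-a)e^{-a}\,da=\int_1^\infty(b-1)e^{-b}\,db=1/e,
\]
this is a probability density, and choosing $b$ with probability $p$ and $a$ otherwise produces an exponential variable of mean one.

Let $\varphi$ be the fractional part of $kp$. Set $j=\lfloor kp\rfloor+1$ with probability $\varphi$, and $j=\lfloor kp\rfloor$ otherwise. Then $\E[j/k\mid a,b]=p$. Write $\omega=(a,b,j)$, and define
\[
P_i^\omega=\frac jk\,e^{bQ_i}+\Big(1-\frac jk\Big)e^{aQ_i},\qquad
S_\omega=jb+(k-j)a,\qquad
\nu_j=\binom kj\Big(\frac jk\Big)^j\Big(1-\frac jk\Big)^{k-j},
\]
with $0^0=1$. By Eq.~\eqref{eq:invert},
\begin{equation}\label{eq:mixture}
\E_\omega\big[P_i^\omega\psi_i(\cdot,B)\big]=v_i(\cdot,B).
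\end{equation}

\subsection{Retaining blocks}
Fix $\omega$, and perform the following steps independently for each client.
\begin{enumerate}
\item Draw $X_i$ from $f_i$. Independently, set $z_i=b$ with probability $j/k$, and $z_i=a$ otherwise.
\item Draw $Y_i$ from row $X_i$ of $e^{z_iQ_i}$.
\item With a separate coin, declare the client \emph{alive} with probability $e^{-\theta z_i}$.
\end{enumerate}
By Eq.~\eqref{eq:growth}, the measure $\mu_i(t)=\Pr[c_i\text{ is alive and }Y_i=t]$ is at most $f_i$. Set $\bar Y_i=Y_i$ if the client is alive. Otherwise, draw $\bar Y_i$ from the normalized measure $f_i-\mu_i$. The profile $\bar Y$ then has exactly the prior distribution.

Let $G^*(X)$ be a welfare-maximizing code. Retain a block $B\in G^*(X)$ if all its $k$ clients are alive and exactly $j$ of them have time $b$. Given $X$, this event has probability $\nu_je^{-\theta S_\omega}$. Conditional also on this event, each client of $B$ has time $b$ with probability $j/k$, so its $Y_i$ is distributed as row $X_i$ of $P_i^\omega$. The retained blocks form a code in $\mathbf G$, and $\bar Y_i=Y_i$ for all their clients. Hence, by Eq.~\eqref{eq:value},
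\[
(1-\theta)\CR=\E\,\Phi(\bar Y)\ge\nu_je^{-\theta S_\omega}\;
\E_X\sum_{B\in G^*(X)}\Big(\sum_{i\in N(B)}\big(P_i^\omega\psi_i(\cdot,B)\big)(X_i)-\eta(B)\Big).
\]
Multiply by $e^{\theta S_\omega}/\nu_j$ and average over $\omega$. Equation~\eqref{eq:mixture} gives
\begin{equation}\label{eq:Khat}
\OPT\le(1-\theta)\hat K(\theta)\,\CR,\qquad\text{where }\hat K(\theta)=\E_\omega\big[e^{\theta S_\omega}/\nu_j\big].
\end{equation}

\subsection{Bounding the loss}
The sequence $\chi_l=l^le^{-l}/l!$ is decreasing, and $\chi_l\ge1/(e\sqrt l)$ for $l\ge1$ by Stirling's bound. Thus $\nu_j=\chi_j\chi_{k-j}/\chi_k\ge\chi_j$. Since $p\le1/\xi$ and $j\le1+kp$, we obtain
\[
1/\nu_j\le e\sqrt{1+k/\xi}.
\]
Next, $S_\omega=k+(j-kp)\xi$, so
\[
\E\big[e^{\theta S_\omega}\mid a,b\big]\le e^{\theta k}\big(1+\varphi\,e^{\theta(1-\varphi)\xi}\big).
\]
The substitution $a=1-p\xi$, $b=1+(1-p)\xi$ has Jacobian $\xi$. The density of $(p,\xi)$ is therefore $\xi^2e^{-1-\xi+2p\xi}\le\xi^2e^{1-\xi}$, and it is supported within $0\le p\le1/\xi$.

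Suppose first that $\theta\ge1/2$. For fixed $\xi$, the range of $p$ is covered by at most $1+k/\xi$ periods of $\varphi$, each of length $1/k$. Moreover,
\[
\int_0^1\varphi\,e^{-\theta\varphi\xi}\,d\varphi\le\min\{1,4/\xi^2\}.
\]
Combining these estimates gives
\begin{align*}
\hat K(\theta)&\le e^{\theta k+2}\int_0^\infty\Big[\Big(1+\frac k\xi\Big)^{1/2}\xi e^{-\xi}
+\frac1k\Big(1+\frac k\xi\Big)^{3/2}\min\{\xi^2,4\}\,e^{-(1-\theta)\xi}\Big]d\xi\\
&\le C_0\,e^{\theta k}\Big(\sqrt k+\frac1{k(1-\theta)}\Big)
\end{align*}
for an absolute constant $C_0$. The last step uses $(1+x)^{1/2}\le1+x^{1/2}$, $(1+x)^{3/2}\le2(1+x^{3/2})$, and $\int_0^\infty\xi^{-3/2}\min\{\xi^2,4\}\,d\xi<\infty$. Since $(1-\theta)e^{\theta k}\le e^{k-1}/k$, it follows that
\[
(1-\theta)\hat K(\theta)\le2C_0\,e^k/\sqrt k .
\]
For $\theta<1/2$, monotonicity of $\hat K$ gives $(1-\theta)\hat K(\theta)\le\hat K(1/2)\le4C_0e^k/\sqrt k$. Together with Eq.~\eqref{eq:Khat}, this proves the theorem with $C=4C_0$.

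\begin{thebibliography}{99}
\small

\bibitem{birk} Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.

\bibitem{baryossef} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{hsu} Y.-P. Hsu, I-H. Hou, and A.~Sprintson, ``Joint index coding and incentive design for selfish clients,'' arXiv:2005.08545, 2020.

\bibitem{ms} R.~B. Myerson and M.~A. Satterthwaite, ``Efficient mechanisms for bilateral trading,'' \emph{J. Econ. Theory}, vol.~29, no.~2, 1983.

\bibitem{deng} Y.~Deng, J.~Mao, B.~Sivan, and K.~Wang, ``Approximately efficient bilateral trade,'' in \emph{Proc. ACM STOC}, 2022.

\bibitem{liu} Z.~Liu, Y.~Qin, Z.~Ren, and Z.~Wang, ``Second-best bilateral trade is 1/2 efficient,'' arXiv:2606.03849, 2026.

\bibitem{bei} X.~Bei, B.~Li, W.~Wu, and S.~Zhou, ``Second-best gains from trade in matching markets,'' arXiv:2609.18724, 2026.

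\bibitem{bergemann} D.~Bergemann, Y.~Cai, K.~Wang, J.~Wu, and R.~Xu, ``Second-best trade is half efficient in multidimensional markets,'' arXiv:2611.14489, 2026.

\bibitem{rob} R.~Rob, ``Pollution claim settlements under private information,'' \emph{J. Econ. Theory}, vol.~47, no.~2, 1989.

\bibitem{mp} G.~J. Mailath and A.~Postlewaite, ``Asymmetric information bargaining problems with many agents,'' \emph{Rev. Econ. Stud.}, vol.~57, no.~3, 1990.

\bibitem{gonen} R.~Gonen and E.~Segal-Halevi, ``Strongly budget balanced auctions for multi-sided markets,'' arXiv:1911.08094, 2019.

\bibitem{fu} H.~Fu, B.~Lucier, B.~Sivan, and V.~Syrgkanis, ``Cost-recovering Bayesian algorithmic mechanism design,'' in \emph{Proc. ACM EC}, 2013.

\bibitem{cdw} Y.~Cai, N.~R. Devanur, and S.~M. Weinberg, ``A duality based unified approach to Bayesian mechanism design,'' in \emph{Proc. ACM STOC}, 2016.

\bibitem{ww} B.~Wang and R.~Wang, ``The complete mixability and convex minimization problems with monotone marginal densities,'' \emph{J. Multivariate Anal.}, vol.~102, no.~10, pp.~1344--1360, 2011.

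\bibitem{bn} T.~B\"orgers and P.~Norman, ``A note on budget balance under interim participation constraints: The case of independent types,'' \emph{Econ. Theory}, vol.~39, 2009.

\bibitem{myerson} R.~B. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, vol.~6, no.~1, 1981.

\end{thebibliography}

\end{document}
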